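\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Stability of the transfer principles for convexity and quasiconvexity on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

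\begin{document}
\maketitle

\begin{abstract}
Let $G=f\circ\lambda$ be a spectral function on a Euclidean Jordan algebra of rank $n$. We ask how far $G$ is from being convex, or quasiconvex, when $f$ has the property up to an additive error $\eps$. The two notions behave very differently. For quasiconvexity, the error is multiplied by at most $\lceil\log_2(n+1)\rceil$, and this factor is attained in every simple algebra. For convexity, the factor is $O(\log\log n)$. Moreover, when $0\le f\le1$, the convexity error of $G$ is $O(\eps\log(1/\eps))$ as $\eps\to0$, uniformly in the rank, while no uniform estimate holds for quasiconvexity. The main tool is a sparse form of Lidskii's theorem, in which the number of permutations does not depend on the rank.
\end{abstract}

\section{Introduction}

A function $G$ on a Euclidean Jordan algebra $\V$ of rank $n$ is called spectral if $G=f\circ\lambda$, with $\lambda$ the eigenvalue map and $f$ symmetric. Entropies, condition numbers and the standard barriers of symmetric cone programming are of this form. A \emph{transfer principle} allows a property of $G$ to be checked on $f$.

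The transfer principle for convexity goes back to Davis \cite{davis} and Lewis \cite{lewis} for Hermitian matrices. Its Jordan algebraic form is due to Baes \cite{baes} and to Jeong and Gowda \cite{jeong-gowda}. Baes also treated quasiconvexity, and Jeong \cite{jeong} recently obtained two-sided principles for quasiconvexity, pseudoconvexity and several strict and strong variants. In \cite{jeong}, convexity and quasiconvexity transfer for the same reason: either property makes a symmetric function Schur-convex.

We ask whether these two principles are \emph{stable}. Suppose that $f$ satisfies the defining inequality up to an error $\eps$. Is the error of $G$ small, however large the rank? Such approximate inequalities hold for entropies and are used to prove continuity bounds for them \cite{bluhm}. To our knowledge their transfer has not been studied, and known results give only an error of order $\eps\log n$. Indeed, one can approximate $f$ by a convex function using the theorem of Hyers and Ulam \cite{hyers-ulam}, but the best constant there is of order $\log n$ \cite{cholewa, casini-papini, dhr}. The argument through Schur-convexity has the same loss (Example \ref{ex:entropy}).

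We show that this loss is real for quasiconvexity, where the exact factor in a simple algebra is $\lceil\log_2(n+1)\rceil$. For convexity it is not: the factor is $O(\log\log n)$. For functions with values in $[0,1]$, the transfer of convexity is stable uniformly in the rank, and the transfer of quasiconvexity is not. A Lipschitz bound, in any norm, restores uniform stability for quasiconvexity.

The positive results rest on a statement about the eigenvalues of a sum. Lidskii's theorem writes $\lambda(\bfx+\bfy)$ as $\lambda(\bfx)$ plus a convex combination of permutations of $\lambda(\bfy)$, and as many as $n$ permutations may be needed. We prove that $O(\delta^{-4})$ permutations suffice, up to a remainder of weight $\delta$ that is majorized by $\lambda(\bfx)+\lambda(\bfy)$. The closest earlier idea that we know is that of Kalton and Sukochev \cite{kalton-sukochev}, who dominate the singular values of a sum, up to a factor near $1$, by a finite convex combination of rearrangements. Domination suffices for symmetric norms, which are monotone, whereas we need an identity. Maurey's approximate Carath\'eodory theorem \cite{pisier} also gives a dimension-free number of terms, but it controls the error only in norms of nontrivial type.

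Section 2 collects the facts that we use on Euclidean Jordan algebras, Littelmann paths and approximate convexity. Section 3 proves the sparse Lidskii theorem and then the transfer principles. Section 4 states what remains open.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $t^{\pm}=\max\{\pm t,0\}$. For $u\in\Rn$ and $I\subseteq[n]$, let
\[ u(I)=\sum_{i\in I}u_i \quad\text{and}\quad u^*=(-u_n,\dots,-u_1). \]
A vector $w$ is \emph{decreasing} if $w_1\ge\dots\ge w_n$. For such $w$, the majorization $u\prec w$ means that $u(I)\le w([k])$ whenever $|I|=k$, with equality for $k=n$. Equivalently, $u$ lies in the convex hull of the permutations of $w$ \cite{moa}.

\subsection{Euclidean Jordan algebras}

We follow the terminology of \cite{faraut-koranyi}. Throughout, $\V$ is a Euclidean Jordan algebra of rank $n$ with unit $\bfe$. Each $\bfx\in\V$ can be written as $\sum_i\lambda_i(\bfx)\bfe_i$, where $\{\bfe_1,\dots,\bfe_n\}$ is a Jordan frame and $\lambda(\bfx)$ is decreasing. The Ky Fan inequality
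\[ \lambda(\bfx+\bfy)\prec\lambda(\bfx)+\lambda(\bfy) \]
shows that $\lambda^{-1}(Q)$ is convex whenever $Q\subseteq\Rn$ is convex and symmetric (that is, permutation invariant). By the classification theorem, a simple algebra of rank $n$ contains a copy of the algebra $\mathcal{S}^n$ of real symmetric matrices, with the same eigenvalue map.

Let $\mathcal{H}_n$ be the set of triples $(\lambda(A),\lambda(B),\lambda(A+B))$, where $A$ and $B$ are $n\times n$ Hermitian matrices. The following reduction is due to Gurvits \cite{gurvits}.

\begin{proposition}\label{prop:lax}
For all $\bfx,\bfy\in\V$, we have $(\lambda(\bfx),\lambda(\bfy),\lambda(\bfx+\bfy))\in\mathcal{H}_n$.
\end{proposition}

\begin{proof}
The form $\det(t_0\bfe+t_1\bfx+t_2\bfy)$ has degree $n$, equals $1$ at $(1,0,0)$, and has only real roots in $t_0$ for real $t_1,t_2$. By the solution of the Lax conjecture \cite{helton-vinnikov, lpr}, every such form equals $\det(t_0I+t_1A+t_2B)$ for some $A,B\in\mathcal{S}^n$. Now compare the roots in $t_0$.
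\end{proof}

\subsection{Littelmann paths}

\begin{definition}
Let $a,b,c\in\Rn$ be decreasing. A \emph{sorting path} for $(a,b,c)$ is a step function $v:[0,1]\to\Rn$ with the following properties.
\begin{itemize}
\item[(P1)] Each $v(t)$ is a permutation of $b$.
\item[(P2)] Each vector $\gamma(t)=a+\int_0^t v(s)\,ds$ is decreasing, and $\gamma(1)=c$.
\item[(P3)] For all $\beta\in\R$ and $h\in[n]$, the number $\#\{i\le h: v_i(t)>\beta\}$ is nondecreasing in $t$.
\end{itemize}
\end{definition}

If $p_1(t)<\dots<p_l(t)$ are the indices $i$ with $v_i(t)>\beta$, then (P3) says that each $p_j$ is nonincreasing in $t$. The definition is compatible with adding multiples of $(1,\dots,1)$ to $a$ and $b$. Also, if $v$ is a sorting path for $(a,b,c)$, then $v^*$ is one for $(a^*,b^*,c^*)$.

\begin{proposition}\label{prop:path}
The set $\mathcal{H}_n$ is a rational polyhedral cone, and each of its integer points has a sorting path.
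\end{proposition}

\begin{proof}
Let $M_a$ be the irreducible $GL_n(\mathbb{C})$-module of highest weight $a$. By the work of Klyachko and of Knutson and Tao, $\mathcal{H}_n$ is a rational polyhedral cone, and an integer triple $(a,b,c)$ belongs to it exactly when $M_c$ occurs in $M_a\otimes M_b$; see \cite[Theorems 1 and 11]{fulton}.

By Littelmann's decomposition rule \cite{littelmann}, $M_c$ occurs exactly when there is a Lakshmibai--Seshadri path $\pi$ of shape $b$ such that $a+\pi(t)$ is a decreasing vector for every $t$ and $a+\pi(1)=c$. Such a path starts at $0$ and is piecewise linear. Its successive velocities are $\tau_1b,\dots,\tau_rb$, where $\tau_1>\dots>\tau_r$ in the Bruhat order of the symmetric group modulo the stabilizer of $b$. Thus $v=\pi'$, extended to the break points by one-sided limits, satisfies (P1) and (P2). Property (P3) is the tableau criterion for the Bruhat order \cite[Chapter 2]{bjorner-brenti}.
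\end{proof}

Paths of this kind were used by Kapovich and Millson \cite{kapovich-millson} in their work on the saturation problem.

\subsection{Approximate convexity and quasiconvexity}

\begin{definition}
Let $f$ be a real function on a convex set $Q$, and let $\eps>0$.
\begin{itemize}
\item[(a)] $f$ is \emph{$\eps$-convex} if, for all $u,v\in Q$ and $\alpha\in[0,1]$,
\[ f((1-\alpha)u+\alpha v)\le(1-\alpha)f(u)+\alpha f(v)+\eps. \]
\item[(b)] $f$ is \emph{$\eps$-quasiconvex} if, for all $u,v\in Q$ and $\alpha\in[0,1]$,
\[ f((1-\alpha)u+\alpha v)\le\max\{f(u),f(v)\}+\eps. \]
\end{itemize}
\end{definition}

These notions are studied in \cite{hyers-ulam} and \cite{nikodem}, respectively. No regularity of $f$ is assumed. The next statement is standard, and follows by induction on $j$ after splitting the points into two halves.

\begin{proposition}\label{prop:halving}
Let $w=\sum_s\alpha_su^s$ be a convex combination of at most $2^j$ points of $Q$. If $f$ is $\eps$-convex, then $f(w)\le\sum_s\alpha_sf(u^s)+j\eps$. If $f$ is $\eps$-quasiconvex, then $f(w)\le\max_sf(u^s)+j\eps$.
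\end{proposition}

For a symmetric function $f$ on a convex symmetric set $Q\subseteq\Rn$, we measure the failure of Schur-convexity by
\[ \omega(f)=\sup\{f(u)-f(w): u,w\in Q,\ u\prec w\}. \]
The permutations of $w$ lie in a hyperplane, so every $u\prec w$ is a convex combination of at most $n$ of them. Hence, for $\eps$-convex $f$,
\begin{equation}\label{eq:omega}
\omega(f)\le\min\big\{\sup f-\inf f,\ \lceil\log_2n\rceil\eps\big\}.
\end{equation}
The Ky Fan inequality, used as in \cite{jeong}, shows that $f\circ\lambda$ is $(\eps+\omega(f))$-convex.

\begin{example}\label{ex:entropy}
The Shannon entropy $\Ent(p)=-\sum_ip_i\log_2p_i$ is $1$-convex on the probability simplex. For $n\ge2$, the function $f=\Ent/\log_2n$ takes values in $[0,1]$ and is $(1/\log_2n)$-convex, while $\omega(f)=1$. So the bound $\eps+\omega(f)$ cannot give stability uniformly in $n$.
\end{example}

\section{Transfer principles for approximate convexity}

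We begin with a lemma that replaces a random permutation by $L$ fixed ones. The use of cells and a matching follows Shmoys and Tardos \cite{shmoys-tardos}. The additional step is to pool the tails of all the coordinates and sort them before rounding.

\begin{lemma}\label{lem:rounding}
Let $Z$ be a random permutation of $b\in\Rn$, with any distribution. Let $0<\theta<\frac12$, and suppose that $L$ and $\theta L$ are positive integers. For $\beta\in\R$, put $F_i(\beta)=\mathbb{P}(Z_i>\beta)$, let $g_i(\beta)$ be the length of
\[ [0,F_i(\beta)]\cap\big([0,\theta]\cup[1-\theta,1]\big), \]
and let $T(\beta)=\big\lceil\frac{1}{2\theta}\sum_ig_i(\beta)\big\rceil$. Then there are permutations $b^1,\dots,b^L$ of $b$ such that, for all $i$ and $\beta$,
\begin{equation}\label{eq:rounding}
\frac1L\#\{s:b^s_i>\beta\}\le\Big(1+\frac1{\theta L}\Big)F_i(\beta)-g_i(\beta)+2\theta\,\mathbf{1}_{\{i\le T(\beta)\}}.
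\end{equation}
Moreover, $(b^1)^*,\dots,(b^L)^*$ satisfy the corresponding inequality for $Z^*$.
\end{lemma}

\begin{proof}
Let $q_i$ be the nonincreasing step function on $[0,1)$ with $\{q_i>\beta\}=[0,F_i(\beta))$ for all $\beta$. Remove from each $q_i$ its two end pieces, over $[0,\theta)$ and $[1-\theta,1)$. Let $q$, defined on $[0,2\theta n)$, be the nonincreasing rearrangement of these $2n$ pieces taken together. Then
\[ \{q>\beta\}=\Big[0,\sum_ig_i(\beta)\Big). \]
Give to the index $i$ the middle piece of $q_i$ and the restriction of $q$ to $[2\theta(i-1),2\theta i)$. Cut these two pieces into \emph{cells} of length $1/L$. Each index now owns $L$ cells. Over all the cells, a value of multiplicity $d$ in $b$ is taken on total length $d$.

Form a list of $nL$ items, containing $L$ copies of each of $b_1,\dots,b_n$. Join a cell to an item if the value of the item is taken on a part of the cell of positive length. Any $h$ cells have total length $h/L$, so they are joined to at least $h$ items. By Hall's theorem, there is a perfect matching between cells and items. It defines an $L$-regular bipartite multigraph between the indices $i$ and the entries of $b$. By K\H{o}nig's theorem, this multigraph splits into $L$ perfect matchings. These are the permutations $b^1,\dots,b^L$.

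A cell is matched to a value greater than $\beta$ only if its function exceeds $\beta$ on a set of positive length. For the $2\theta L$ cells of $i$ that come from $q$, this requires $2\theta(i-1)<\sum_jg_j(\beta)$, that is, $i\le T(\beta)$. On the middle piece, $q_i$ exceeds $\beta$ on an initial interval of length $F_i(\beta)-g_i(\beta)$. This interval is empty if $F_i(\beta)\le\theta$. Otherwise it meets at most
\[ L\big(F_i(\beta)-g_i(\beta)\big)+1\le L\big(F_i(\beta)-g_i(\beta)\big)+F_i(\beta)/\theta \]
cells. This proves \eqref{eq:rounding}.

Finally, passing from $Z$ to $Z^*$ negates all values and reverses the indices and the intervals. Up to endpoints, it carries the cells of $i$ to the cells of $n+1-i$. So the same matching serves for $Z^*$.
\end{proof}

We apply the lemma to the velocity of a sorting path. Sorting the tails can do harm only where many coordinates of the path stay close together. The key observation is that a large entry of the velocity cannot remain among such coordinates for long.

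\begin{theorem}[sparse Lidskii theorem]\label{thm:sparse}
Let $m\ge4$ be an integer, $L=m^4$ and $\delta=33/(m+33)$. For all $\bfx,\bfy\in\V$, there are permutation matrices $P_1,\dots,P_L$ and a vector $r\prec\lambda(\bfx)+\lambda(\bfy)$ such that
\[ \lambda(\bfx+\bfy)=(1-\delta)\Big(\lambda(\bfx)+\frac1L\sum_{s=1}^LP_s\lambda(\bfy)\Big)+\delta r. \]
\end{theorem}

\begin{proof}
Let $(a,b,c)\in\mathcal{H}_n$ and $w=a+b$. We shall find permutations $b^1,\dots,b^L$ of $b$ such that $\bar c=a+\frac1L\sum_sb^s$ satisfies
\begin{equation}\label{eq:goal}
w([k])-\bar c(I)\le\Big(1+\frac{33}m\Big)\big(w([k])-c(I)\big)
\end{equation}
for all $1\le k<n$ and all $I\subseteq[n]$ with $|I|=k$. The vectors $w$, $c$ and $\bar c$ have the same sum, so \eqref{eq:goal} says that $r=c+\frac m{33}(c-\bar c)$ is majorized by $w$. Since $c=(1-\delta)\bar c+\delta r$, the theorem then follows from Proposition \ref{prop:lax}.

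There are finitely many choices of $L$ permutations. Hence the triples for which \eqref{eq:goal} can be achieved form a closed set, which is invariant under positive scaling. By Proposition \ref{prop:path}, we may therefore assume that $(a,b,c)$ has a sorting path $v$. Let $\gamma$ be as in (P2). Apply Lemma \ref{lem:rounding} with
\[ \theta=m^{-3} \quad\text{and}\quad Z=v(t),\ \text{where $t$ is uniform on $[1/m,1]$}. \]
We verify \eqref{eq:goal} for the resulting $b^1,\dots,b^L$.

\medskip
\emph{Step 1: reduction to one integral.} Fix $I$ with $|I|=k$. After adding multiples of $(1,\dots,1)$ to $a$ and $b$, we may assume that $a_k\ge0\ge a_{k+1}$ and $b_k\ge0\ge b_{k+1}$. Every permutation $u$ of $b$ then satisfies
\[ b([k])-u(I)=\sum_{i\notin I}u_i^++\sum_{i\in I}u_i^-, \]
and likewise for $a$. Define
\[ \sigma_i=a_i^{\pm}+\int_0^1v_i(t)^{\pm}\,dt, \qquad \bar\sigma_i=a_i^{\pm}+\frac1L\sum_s(b_i^s)^{\pm}, \]
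with the sign $+$ for $i\notin I$ and the sign $-$ for $i\in I$. Then
\[ S:=\sum_i\sigma_i=w([k])-c(I) \quad\text{and}\quad \sum_i\bar\sigma_i=w([k])-\bar c(I). \]
Moreover, for all $t\in[0,1]$,
\begin{equation}\label{eq:confined}
\gamma_i(t)\le\sigma_i\quad(i\notin I), \qquad \gamma_i(t)\ge-\sigma_i\quad(i\in I).
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:half}
\sum_{i\notin I}\bar\sigma_i\le\Big(1+\frac3m\Big)\sum_{i\notin I}\sigma_i+\frac{15}mS.
\end{equation}
Indeed, the same argument applies to $v^*$, the vectors $(b^s)^*$ and the set $\{n+1-i:i\notin I\}$. It gives \eqref{eq:half} with both sums taken over $i\in I$, and adding the two inequalities yields \eqref{eq:goal}.

We have $\theta L=m$, $(1+\frac1m)\frac m{m-1}\le1+\frac3m$, and
\[ \int_0^\infty F_i(\beta)\,d\beta\le\frac m{m-1}\int_0^1v_i(t)^+\,dt. \]
Sum \eqref{eq:rounding} over $i\notin I$ and integrate over $\beta>0$. We see that \eqref{eq:half} follows from
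\begin{equation}\label{eq:integral}
\int_0^\infty E(\beta)\,d\beta\le\frac{15}mS, \quad\text{where}\quad E(\beta)=2\theta\,\big|[T(\beta)]\setminus I\big|-\sum_{i\notin I}g_i(\beta).
\end{equation}

\medskip
\emph{Step 2: two counting functions.} Let $\beta>0$ and put $\rho=\beta/m^2$. Call an index $i$ \emph{heavy} if $\sigma_i>\rho$, and let $H(\beta)$ be the number of heavy indices. Then
\begin{equation}\label{eq:H}
\int_0^\infty H(\beta)\,d\beta=m^2S.
\end{equation}

Let $p_1(t)<\dots<p_l(t)$ be the indices $i$ with $v_i(t)>\beta$, and set $\phi_j(t)=\gamma_{p_j(t)}(t)$. On each step of $v$, the function $\phi_j$ has slope greater than $\beta$. At a break point, $p_j$ cannot increase by (P3), so $\phi_j$ cannot jump down by (P2). Therefore
\begin{equation}\label{eq:speed}
\phi_j(t')-\phi_j(t)\ge\beta(t'-t) \quad\text{for } t\le t'.
\end{equation}

Let $N(\beta)$ be the number of $j$ with $\phi_j(1/m)\le\rho$. For such $j$ and $0\le t\le\frac1{2m}$, inequality \eqref{eq:speed} and $m\ge4$ give
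\[ \phi_j(t)\le\frac\beta{m^2}-\frac\beta{2m}\le-\frac\beta{4m}. \]
If $p_j(t)\in I$, then \eqref{eq:confined} forces $\sigma_{p_j(t)}\ge\beta/(4m)$. The indices $p_j(t)$ are distinct, so
\[ N(\beta)\le\#\{i\notin I:v_i(t)>\beta\}+\#\{i\in I:4m\sigma_i\ge\beta\}. \]
Averaging over $t\in[0,\frac1{2m}]$ and integrating over $\beta$, we obtain
\begin{equation}\label{eq:N}
\int_0^\infty N(\beta)\,d\beta\le2m\sum_{i\notin I}\sigma_i+4m\sum_{i\in I}\sigma_i\le4mS.
\end{equation}

\medskip
\emph{Step 3: a pointwise bound.} Fix $\beta>0$ and omit it from the notation. Recall that $0\le g_i\le\min\{F_i,2\theta\}$. We claim that
\begin{equation}\label{eq:E}
E\le2\theta H+\Big(2\theta+\frac2{m(m-1)}\Big)N.
\end{equation}
This is clear if every index in $[T]\setminus I$ is heavy. Suppose that one of them is not. By \eqref{eq:confined} and (P2),
\begin{equation}\label{eq:low}
\gamma_i(t)\le\rho \quad\text{for all } i\ge T \text{ and all } t.
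\end{equation}
By \eqref{eq:speed}, every $j$ with $p_j(t)\ge T$ for some $t\ge1/m$ is then counted by $N$. There is at least one such $j$: since $\sum_ig_i>2\theta(T-1)$, some $i\ge T$ has $g_i>0$, and so $F_i>0$. Thus $N\ge1$.

Next, $2\theta T\le2\theta+\sum_ig_i$ gives
\[ E\le2\theta+\sum_{i\in I}g_i-2\theta\,\big|[T]\cap I\big|\le2\theta+\sum_{i\in I,\ i>T}g_i\le2\theta N+2\theta H+\sum_{i\in R}F_i, \]
where $R$ is the set of indices $i\in I$ with $i>T$ that are not heavy. For $i\in R$, we have $|\gamma_i(t)|\le\rho$ for all $t$, by \eqref{eq:confined} and \eqref{eq:low}. By \eqref{eq:speed}, each $\phi_j$ spends time at most $2\rho/\beta=2/m^2$ in $[-\rho,\rho]$. Only the $j$ counted by $N$ can have $p_j(t)\in R$ for some $t\ge1/m$. Hence
\[ \sum_{i\in R}F_i=\frac m{m-1}\sum_j\int_{1/m}^1\mathbf{1}_{\{p_j(t)\in R\}}\,dt\le\frac{2N}{m(m-1)}, \]
which proves \eqref{eq:E}.

Finally, \eqref{eq:H}, \eqref{eq:N} and \eqref{eq:E} yield
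\[ \int_0^\infty E(\beta)\,d\beta\le\Big(2+\frac8m+\frac{8m}{m-1}\Big)\frac Sm\le\frac{15}mS. \]
This is \eqref{eq:integral}, and the proof is complete.
\end{proof}

\begin{remark}
Polynomial growth of $L$ in $1/\delta$ is necessary, even if unequal weights are allowed. In a Jordan frame, take $\bfx=\sum_i\frac{n-i}n\bfe_i$ and $\bfy=\bfe_n$, so that $\lambda_i(\bfx+\bfy)=\lambda_i(\bfx)+\frac1n$. Suppose that
\[ \lambda(\bfx+\bfy)=(1-\delta)(\lambda(\bfx)+p)+\delta r, \]
where $r\prec\lambda(\bfx)+\lambda(\bfy)$ and $p$ is a convex combination of $L$ permutations of $\lambda(\bfy)=(1,0,\dots,0)$. Then $r\ge0$, so $(1-\delta)p_i\le\delta+\frac1n$ for all $i$. Hence $L\ge(1-\delta)/(\delta+\frac1n)$.
\end{remark}

For the rest of the section, $Q\subseteq\Rn$ is convex and symmetric, $f:Q\to\R$ is symmetric, $C=\lambda^{-1}(Q)$, and $G=f\circ\lambda$ on $C$. For any Jordan frame, $f(u)=G(\sum_iu_i\bfe_i)$. So if $G$ is $\eps$-convex or $\eps$-quasiconvex, then $f$ has the same property with the same $\eps$. We now treat the other direction.

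\begin{theorem}\label{thm:convex}
If $f$ is $\eps$-convex, then $G$ is $\kappa\eps$-convex with
\[ \kappa=15+2\log_2\Big(1+\frac{\omega(f)}\eps\Big). \]
In particular, the following hold.
\begin{itemize}
\item[$(i)$] One may always take $\kappa=15+2\log_2(1+\lceil\log_2n\rceil)$.
\item[$(ii)$] If $0\le f\le1$, one may take $\kappa=15+2\log_2(1+1/\eps)$, whatever the rank.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bfx,\bfy\in C$ and $\bfz=(1-\alpha)\bfx+\alpha\bfy$. By interchanging $\bfx$ and $\bfy$, we may assume that $0\le\alpha\le\frac12$. Put
\[ u=\lambda(\bfx),\quad v=\lambda(\bfy),\quad w=(1-\alpha)u+\alpha v,\quad A=(1-\alpha)f(u)+\alpha f(v). \]
Let $d\ge2$ be an integer. Apply Theorem \ref{thm:sparse} to $(1-\alpha)\bfx$ and $\alpha\bfy$, with $m=2^d$. This gives
\begin{equation}\label{eq:decomposition}
\lambda(\bfz)=(1-\delta)\bar c+\delta r,\qquad \bar c=(1-\alpha)u+\alpha\bar v,\qquad r\prec w,
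\end{equation}
where $\delta\le33\cdot2^{-d}$ and $\bar v$ is an average of $2^{4d}$ permutations of $v$. All these vectors lie in $Q$.

By Proposition \ref{prop:halving}, $f(\bar v)\le f(v)+4d\eps$. Since $\alpha\le\frac12$, we get $f(\bar c)\le A+(2d+1)\eps$. Also, $f(r)\le f(w)+\omega(f)\le A+\eps+\omega(f)$. Therefore
\[ G(\bfz)\le(1-\delta)f(\bar c)+\delta f(r)+\eps\le A+(2d+2)\eps+33\cdot2^{-d}\omega(f). \]
Choose $d=3+\lceil\log_2(1+\omega(f)/\eps)\rceil$. Then $2d+2\le10+2\log_2(1+\omega(f)/\eps)$, and the last term is at most $5\eps$. This proves the first assertion. Items $(i)$ and $(ii)$ follow from \eqref{eq:omega}.
\end{proof}

\begin{example}\label{ex:loss}
Some loss occurs already in $\mathcal{S}^2$. Let $Q$ be the convex hull of $(1,-1)$, $(-1,1)$, $(3,1)$ and $(1,3)$. Let $f(u)$ be the least entropy of the weights in a representation of $u$ as a convex combination of these four points. Then $f$ is symmetric, and it is $1$-convex because $\Ent$ is. The matrices
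\[ \bfx=\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad \bfy=\frac12\begin{pmatrix}5&-\sqrt3\\ -\sqrt3&3\end{pmatrix} \]
have eigenvalues $(1,-1)$ and $(3,1)$, so $G(\bfx)=G(\bfy)=0$. Their midpoint is $\diag(\frac32,\frac12)$. The weights that represent $(\frac32,\frac12)$ form the segment from $(\frac12,0,\frac14,\frac14)$ to $(\frac14,\frac14,\frac12,0)$. Since $\Ent$ is concave, $G(\frac12(\bfx+\bfy))=\frac32$.
\end{example}

\begin{example}
Call a subset of a normed space \emph{$\eps$-convex} if every segment with endpoints in the set stays within distance $\eps$ of it. Equip $\Rn$ with a permutation invariant norm $\|\cdot\|$, and $\V$ with the norm $\|\lambda(\cdot)\|$. Let $X\subseteq\Rn$ be a nonempty symmetric $\eps$-convex set of diameter at most $1$. Then $f=\dist(\cdot,X)$ is $\eps$-convex on the convex hull of $X$, with values in $[0,1]$. Using a Jordan frame of $\bfz$, we see that $\dist(\bfz,\lambda^{-1}(X))\le f(\lambda(\bfz))$. Hence the spectral set $\lambda^{-1}(X)$ is $\eps(15+2\log_2(1+1/\eps))$-convex, for every rank and every such norm.
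\end{example}

We turn to quasiconvexity, where the optimal factor can be found exactly.

\begin{theorem}\label{thm:quasi}
Let $J=\lceil\log_2(n+1)\rceil$.
\begin{itemize}
\item[$(i)$] If $f$ is $\eps$-quasiconvex, then $G$ is $J\eps$-quasiconvex.
\item[$(ii)$] If $\V$ is simple, there is a continuous symmetric $(1/J)$-quasiconvex function $f:\Rn\to[0,1]$ such that $G$ is not $\eps'$-quasiconvex for any $\eps'<1$.
\item[$(iii)$] Suppose that $f$ is $\eps$-quasiconvex, and $K$-Lipschitz for some norm in which $Q$ has diameter at most $1$. Then $G$ is $\eps(22+4\log_2(1+K/\eps))$-quasiconvex.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ By the Ky Fan inequality, $\lambda((1-\alpha)\bfx+\alpha\bfy)$ lies in the convex hull of the permutations of $\lambda(\bfx)$ and $\lambda(\bfy)$. By Carath\'eodory's theorem, it is a convex combination of at most $n+1\le2^J$ of them. Now apply Proposition \ref{prop:halving}.

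\medskip
$(ii)$ We may assume that $\V=\mathcal{S}^n$. Fix $u_1>\dots>u_n$ with sum $0$. Let $X_0$ consist of the permutations of $u$ and of $(1,0,\dots,0)$. Let $X_j$ be the set of convex combinations of at most $2^j$ points of $X_0$. These sets are compact and symmetric, they increase with $j$, and
\[ (1-\alpha)X_j+\alpha X_j\subseteq X_{j+1} \quad\text{for } \alpha\in[0,1]. \]
Since $2^{J-1}\le n$, the set $X_{J-1}$ lies in finitely many hyperplanes.

Consider the open set of vectors $c$ with $c_1>u_1>c_2>\dots>c_n>u_n$. For such $c$, the formula
\[ \xi_i^2=-\frac{\prod_j(u_i-c_j)}{\prod_{j\ne i}(u_i-u_j)}>0 \]
defines a real vector $\xi$. The characteristic polynomial of $\diag(u)+\xi\xi^{\mathsf T}$ agrees with $\prod_j(t-c_j)$ at $t=u_1,\dots,u_n$. So this matrix has eigenvalues $c$, and $s:=\xi^{\mathsf T}\xi=\sum_ic_i>0$. The map $c\mapsto c/(1+\sum_ic_i)$ is open on this set. We can therefore choose $c$ such that $z=c/(1+s)\notin X_{J-1}$. Put $\bfx=\diag(u)$ and $\bfy=\xi\xi^{\mathsf T}/s$. Then
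\[ \lambda(\bfx),\lambda(\bfy)\in X_0 \quad\text{and}\quad \lambda\Big(\frac{\bfx+s\bfy}{1+s}\Big)=z. \]

Let $D=\dist(z,X_{J-1})>0$, in the Euclidean norm, and define
\[ f(w)=\min\Big\{1,\ \min_{0\le j<J}\max\Big\{\frac jJ,\ \frac{\dist(w,X_j)}D\Big\}\Big\}. \]
This function is continuous and symmetric, vanishes on $X_0$, and equals $1$ at $z$. So $G$ is not $\eps'$-quasiconvex for any $\eps'<1$.

It remains to check that $f$ is $(1/J)$-quasiconvex. Let $t=\max\{f(w),f(w')\}$. There is nothing to prove if $t\ge1-1/J$. Otherwise $j=\lfloor Jt\rfloor\le J-2$, and both $w$ and $w'$ are within distance $tD$ of $X_j$. Every point of the segment $[w,w']$ is then within distance $tD$ of $X_{j+1}$. Hence $f\le\max\{(j+1)/J,\,t\}\le t+1/J$ on this segment.

\medskip
$(iii)$ Use the decomposition \eqref{eq:decomposition}. By Proposition \ref{prop:halving},
\[ f(\bar c)\le\max\{f(u),f(v)\}+(4d+1)\eps. \]
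The vector $\lambda(\bfz)-\bar c=\delta(r-\bar c)$ has norm at most $\delta$, so
\[ G(\bfz)\le\max\{G(\bfx),G(\bfy)\}+(4d+1)\eps+33\cdot2^{-d}K. \]
The choice $d=2+\lceil\log_2(1+K/\eps)\rceil$ gives the result.
\end{proof}

\section{Concluding remarks}

For functions with values in $[0,1]$, Theorems \ref{thm:convex} and \ref{thm:quasi} settle the question of uniform stability: it holds for convexity and fails for quasiconvexity. The proof of Theorem \ref{thm:sparse} uses the Jordan structure only through Proposition \ref{prop:lax}. That theorem and the upper bounds derived from it therefore hold, with the same constants, for the eigenvalue map of any hyperbolic polynomial of degree $n$.

We have not determined the optimal factor for convexity. Taken over all algebras of rank at most $n$, with $n\ge2$, it lies between $\frac32$ and $15+2\log_2(1+\lceil\log_2n\rceil)$, and we do not know whether it is bounded. The remark after Theorem \ref{thm:sparse} suggests that a proof of boundedness would have to permute $\lambda(\bfx)$ as well as $\lambda(\bfy)$.

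\end{document}
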